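\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Con}{\mathbb{C}}
\newcommand{\Pd}{\mathrm{P}_{\bm d}}
\newcommand{\Ppi}{\mathrm{P}_{\pi}}

\title{A Counting Proof of PAC Finite-Time Safety Guarantees\\ for Linearly Parameterized Barrier Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the PAC finite-time safety theorem of Wu, Wagner, Ong and Xue. The setting is a discrete-time system with known continuous dynamics, compact safe and disturbance sets, and i.i.d.\ disturbances of unknown law. A barrier function, linear in $m$ parameters, is optimized subject to $M$ sampled disturbances; if the optimum is not unique, a fixed convex rule breaks ties. The theorem says that $M\ge\frac2\epsilon(\ln\frac1\delta+m)$ samples give, with confidence $1-\delta$, a $k$-step safety probability of at least $(1-\epsilon)^k$ from every certified state. The original proof quotes its generalization bound from scenario optimization. Ours observes that at least $2^{M-m}$ subsamples reproduce the optimizer and then applies the binomial theorem. It quotes no generalization bound and needs no separate treatment of degenerate programs. It also allows $m\ln2$ in place of $m$.
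\end{abstract}

\section{Introduction}

A barrier certificate proves that a system is safe by means of inequalities on a single transition \cite{PJP07}. When the disturbance law is unknown, one can impose these inequalities for the observed disturbances only. One must then show that the resulting certificate is probably approximately correct (PAC) for future disturbances.

Wu, Wagner, Ong and Xue \cite{WWOX26} do this for nonlinear discrete-time systems. Their main result, and the only one of their three theorems that goes beyond one time step, is \cite[Theorem~2]{WWOX26}. For barrier functions linear in $m$ parameters, it states that
\begin{equation}\label{eq:source}
M\ge\frac2\epsilon\Big(\ln\frac1\delta+m\Big)
\end{equation}
samples suffice for the optimal certificate to guarantee, with confidence $1-\delta$, a $k$-step safety probability of at least $(1-\epsilon)^k$ throughout the certified set. The difficulty is to reach \eqref{eq:source} without a factor $\ln(1/\epsilon)$ multiplying $m$. In \cite{WWOX26} this step is delegated to the theory of scenario optimization.

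In this paper we prove the theorem from first principles, for an optimizer that is unique or is selected by a fixed convex tie-breaking rule. Call a certificate \emph{bad} if a fresh disturbance violates its constraints with probability greater than $\epsilon$. For a fixed index set $I$, the probability that the samples in $I$ produce a bad certificate which passes all the other samples is at most $(1-\epsilon)^{M-|I|}$. If the full sample produces a bad certificate, then this happens for at least $2^{M-m}$ sets $I$ at once. Therefore
\[
2^{M-m}\,\mathrm{P}[\text{bad}]\le\sum_{I}(1-\epsilon)^{M-|I|}=(2-\epsilon)^M .
\]
This is the whole statistical argument. The contributions are as follows.
\begin{enumerate}
\item \textbf{Generalization by counting.} The inequality above replaces the scenario theorem. Its only geometric input is a classical lemma, which we derive from the linear dependence of $m+1$ vectors in $\R^m$.
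\item \textbf{A pathwise passage to $k$ steps.} One set of disturbances preserves the entire certified set, so the conditional state distributions used in \cite{WWOX26} are not needed.
\item \textbf{Full strength.} We obtain \cite[Theorem~2]{WWOX26} for all $\epsilon,\delta\in(0,1)$, with $m\ln 2$ in place of $m$. The disturbance law may have atoms, and the feasible set may have empty interior.
\end{enumerate}
What is new is the proof. Sharper numerical bounds are known by longer arguments. The one-step VC and Rademacher theorems of \cite{WWOX26} are not treated here.

\subsection*{Related Work}

Calafiore and Campi \cite{CC05,CC06} showed that the solution of a sampled convex program in $m$ variables is determined by at most $m$ samples. A union bound over these subsamples, as in sample compression \cite{LW86}, gives the failure probability $\binom Mm(1-\epsilon)^{M-m}$, which costs the extra logarithm. Although \cite{WWOX26} refers to \cite{CC06}, the sample size \eqref{eq:source}, stated in \cite{CGP09}, comes from the later bound
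\begin{equation}\label{eq:binomial}
\sum_{i=0}^{m-1}\binom Mi\epsilon^i(1-\epsilon)^{M-i}
\end{equation}
of Campi and Garatti \cite{CG08}; see also \cite{Cal10,ATLR15}. More recently, Berger \cite{Ber25} and Paccagnan and Tirlea \cite{PT26} gave elementary proofs of related compression bounds, and Calafiore \cite{Cal26a,Cal26b} obtained sharp binomial bounds for general decision rules.

The argument closest to ours is that of Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ20} for stable compression schemes; see also \cite{HK21}. From it we take the idea of testing large subsamples that reproduce the solution against the samples left out. They apply a union bound to a specially constructed family of subsamples, one of which must reproduce the solution. We sum over all subsamples and divide by the number that reproduce it. The resulting factor $2^m$ is familiar from computational geometry, where a defining set of size $m$ survives random halving with probability $2^{-m}$ \cite{CS89,CF90}. To our knowledge, this count has not previously been used to derive \eqref{eq:source}. Remark~\ref{rem:relation} compares the proofs.

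\paragraph{Organization.} Section~\ref{sec:pre} fixes the model and the problem. Section~\ref{sec:pac} states two lemmas and the theorem, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:meas} the routine check of measurability.

\paragraph{Notation.} We write $[M]=\{1,\dots,M\}$, $\mathbb N=\{0,1,\dots\}$, $\bm a[l]$ for the $l$th coordinate of $\bm a$, and $\overline{\mathbb A}$ for the closure of $\mathbb A$. A statement has probability at least $1-\delta$ if it is true on a Borel set of at least that probability.

\section{Preliminaries}\label{sec:pre}

This section recalls the setting of \cite{WWOX26}.

\paragraph{System model.} The state evolves according to
\begin{equation}\label{eq:system}
\bm x(j+1)=\bm f(\bm x(j),\bm d(j)),\qquad j\in\mathbb N .
\end{equation}
Here $\D\subseteq\R^d$ is compact, $\bm f:\R^n\times\D\to\R^n$ is known and continuous, and the disturbances $\bm d(j)$ are independent with a common unknown Borel law $\Pd$ on $\D$.

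\begin{definition}[Trajectory]
The disturbance signal $\pi=(\bm d(0),\bm d(1),\dots)$ has law $\Ppi=\Pd^\infty$. The solution of \eqref{eq:system} with signal $\pi$ and initial state $\bm x$ is denoted by $\bm\phi^{\bm x}_\pi(\cdot)$.
\end{definition}

\paragraph{$k$-step safety certification.} Fix a compact safe set $\X\subseteq\R^n$ and a compact set $\widehat\X\supseteq\X\cup\bm f(\X\times\D)$. The data are $D^M=(\bm d^{(1)},\dots,\bm d^{(M)})\sim\Pd^M$.

\begin{problem}[State-uniform PAC finite-time safety]\label{prob}
Given $\epsilon,\delta\in(0,1)$, compute from $D^M$ a set $\X_s\subseteq\X$ such that, with confidence $1-\delta$, the trajectory from each state of $\X_s$ stays in $\X_s$ for $k$ steps with probability at least $(1-\epsilon)^k$.
\end{problem}

\section{PAC Finite-time Safety Certification}\label{sec:pac}

Subsection~\ref{sec:rbf} describes the procedure of \cite{WWOX26} for Problem~\ref{prob}. Subsection~\ref{sec:count} states its guarantee.

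\subsection{Certification via Robust Barrier Functions}\label{sec:rbf}

\begin{assumption}\label{as}
The template $h(\bm a,\bm x)$ is linear in $\bm a\in\R^m$ and continuous in $(\bm a,\bm x)$.
\end{assumption}

This is Assumption~2 of \cite{WWOX26}. Fix $\gamma\in(0,1)$, $U_a>0$ and states $\bm x'_1,\dots,\bm x'_{N_o}\in\X$. If these states are drawn at random, independently of the disturbances, we condition on them. Put
\begin{align*}
J(\bm a)&=-\tfrac1{N_o}\textstyle\sum_{i=1}^{N_o}h(\bm a,\bm x'_i),\\
\K&=\big\{\bm a\in[-U_a,U_a]^m \mid h(\bm a,\bm x)\le0\ \ \forall\bm x\in\overline{\widehat\X\setminus\X}\big\},\\
\Con(\bm d)&=\big\{\bm a\in\R^m\mid h(\bm a,\bm f(\bm x,\bm d))\ge\gamma h(\bm a,\bm x)\ \ \forall\bm x\in\X\big\},
\end{align*}
and write $\Con_j=\Con(\bm d^{(j)})$. These sets are closed and convex and contain $\bm 0$, and $\K$ is compact. For $I\subseteq[M]$ consider
\begin{equation}\label{eq:program}
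\min\ J(\bm a)\quad\text{s.t.}\quad\bm a\in\K\cap\bigcap_{j\in I}\Con_j .
\end{equation}
The case $I=[M]$ is program (4) of \cite{WWOX26}.

The theorem in \cite{WWOX26} concerns \emph{the} optimal solution, in the framework of \cite{CC06}, where the optimum is unique or ties are broken by a fixed rule. The following definition covers both cases.

\begin{definition}[The optimal solution]\label{def:opt}
Fix convex tie-breaking functions $t_1,\dots,t_r:\R^m\to\R$, where $r=0$ is allowed, and let
\[
\bm F(\bm a)=\big(J(\bm a),t_1(\bm a),\dots,t_r(\bm a),\bm a[1],\dots,\bm a[m]\big).
\]
Let $\bm a_I$ be the feasible point of \eqref{eq:program} at which $\bm F$ is lexicographically smallest. Set
\[
\bm a^*=\bm a_{[M]},\qquad \X_s=\{\bm x\in\X\mid h(\bm a^*,\bm x)>0\}.
\]
The certification procedure accepts if $\X_s\ne\emptyset$.
\end{definition}

Minimizing the components of $\bm F$ in turn over the nonempty compact feasible set shows that $\bm a_I$ exists and is unique. Whenever the full program has a unique minimizer, that minimizer is $\bm a^*$. Example~\ref{ex:ties} shows that the guarantee is false for an arbitrary data-dependent choice among minimizers.

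\subsection{Guarantees via Counting Subsamples}\label{sec:count}

The first lemma is deterministic and well known \cite{CC05,Cal10}. We prove it by Radon's argument \cite{Rad21}.

\begin{lemma}[Determining samples]\label{lem:basis}
Under Assumption~\ref{as}, for every $D^M$ there is $B\subseteq[M]$ with $|B|\le m$ such that $\bm a_I=\bm a^*$ whenever $B\subseteq I\subseteq[M]$.
\end{lemma}

Thus at least $2^{M-m}$ index sets return $\bm a^*$. Counting them controls the violation probability
\[
V(\bm a)=\Pd[\bm a\notin\Con(\bm d)].
\]

\begin{lemma}[Counting bound]\label{lem:count}
Under Assumption~\ref{as}, for every $M\in\mathbb N$ and $\epsilon\in(0,1)$,
\[
\Pd^M[V(\bm a^*)>\epsilon]\le2^m(1-\epsilon/2)^M .
\]
\end{lemma}

\begin{theorem}[State-uniform PAC finite-time safety]\label{thm}
Let $\epsilon,\delta,\gamma\in(0,1)$, let Assumption~\ref{as} hold, and let $\bm a^*$ and $\X_s$ be as in Definition~\ref{def:opt}. If
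\begin{equation}\label{eq:ours}
M\ge\frac2\epsilon\Big(\ln\frac1\delta+m\ln2\Big),
\end{equation}
and in particular if \eqref{eq:source} holds, then
\[
\Pd^M\Big[\X_s\ne\emptyset\Rightarrow\Big(\forall k\in\mathbb N,\ \forall\bm x\in\X_s,\ \ \Ppi\big[\wedge_{i=1}^k\bm\phi^{\bm x}_\pi(i)\in\X_s\big]\ge(1-\epsilon)^k\Big)\Big]\ge1-\delta .
\]
\end{theorem}

The three statements are proved in Appendices~\ref{app:basis}--\ref{app:thm}.

\begin{remark}[Relationship with existing proofs]\label{rem:relation}
Applied to \eqref{eq:program}, each of the following arguments needs a form of Lemma~\ref{lem:basis}. They differ in what comes after it.
\begin{itemize}
\item The proof of \eqref{eq:binomial} in \cite{CG08} solves a moment problem for fully supported programs, compares other programs with these, and removes degeneracy by a perturbation and a limit. A Chernoff estimate then gives \eqref{eq:source}.
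\item The binomial bound of \cite{Cal26a} assumes a single minimal determining set. The bound of \cite{Cal26b} allows several, and is deduced from a sharp finite-population theorem by a limit. Both again need a tail estimate to give \eqref{eq:source}.
\item The proofs in \cite{Ber25,PT26} single out one determining set and compare different sample sizes. To single it out, \cite{Ber25} passes to an augmented problem. The proof in \cite{PT26} derives two relations on a triangular array of probabilities and treats atoms separately.
\item The proof in \cite{BHMZ20} cuts the sample into $2m$ blocks and takes a union bound over all unions of $m$ blocks. It is short, but its sample size $2m+\frac2\epsilon(\ln\frac1\delta+m\ln4)$ exceeds \eqref{eq:source}, so it does not give the theorem.
\end{itemize}
The proof of Lemma~\ref{lem:count} is one sum at one sample size. The events in the sum may overlap, so it does not matter whether $B$ is unique. The price is that we do not recover the exact tail \eqref{eq:binomial}, which the theorem does not require.
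\end{remark}

\section{Examples}\label{sec:ex}

For $m=15$, $\epsilon=0.1$ and $\delta=10^{-3}$, condition \eqref{eq:ours} asks for $347$ samples, condition \eqref{eq:source} for $439$, and the bound of \cite{BHMZ20} for $585$. The two examples below illustrate the hypotheses and are not used in the proofs.

\begin{example}[Degenerate programs occur]\label{ex:deg}
Let $\X=\widehat\X=[0,1]$, $\D=\{0,1\}$, $f(x,d)=dx$ and $h(a,x)=ax$, with all $x_i'>0$. Suppose that $d=0$ has probability $p\in(\epsilon,1)$. The program maximizes $a$. A sample equal to $1$ imposes $a\ge0$, and a sample equal to $0$ imposes $a\le0$.

Once both values have appeared, the feasible set is $\{0\}$. Once $0$ has appeared twice, there are several minimal determining sets. Both forms of degeneracy therefore have probability tending to one as $M$ grows. The procedure accepts exactly when no sample is $0$. In that case $\X_s=(0,1]$, and the probability of staying in $\X_s$ for $k\ge1$ steps is $(1-p)^k<(1-\epsilon)^k$. The failure probability is thus $(1-p)^M$, consistent with Lemma~\ref{lem:count}.
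\end{example}

\begin{example}[Ties cannot be broken arbitrarily]\label{ex:ties}
Let $\X=\widehat\X$ be the closed unit ball of $\R^3$, let $h(\bm a,\bm x)=\bm a^\top\bm x$ and $U_a=1$, and place the $\bm x_i'$ symmetrically about $\bm 0$. Then $J\equiv0$, so every feasible point is optimal. For $q\ge3$ and $i\in[q]$, put $\theta_i=2\pi i/q$ and
\[
\bm v_i=\tfrac12(\cos\theta_i,\sin\theta_i,1)^\top,\qquad
\bm u_i=(\cos\theta_i,\sin\theta_i,-\cos(\pi/q))^\top .
\]
Then $\bm u_i^\top\bm v_i>0$, and $\bm u_i^\top\bm v_l<0$ for $l\ne i$. Choose continuous functions $\psi_l:\R^3\to[0,1]$ with $\psi_l(\bm v_l)=1$ and with disjoint supports, so small that $\bm u_i^\top\bm x<0$ on the support of $\psi_l$ for all $i\ne l$. Let $\bm d$ be uniform on $\{0,1\}^q$ and
\[
\bm f(\bm x,\bm d)=\gamma\Big(1-\sum_{l=1}^q\bm d[l]\,\psi_l(\bm x)\Big)\bm x .
\]
If $\bm d[i]=0$, then $\bm u_i\in\Con(\bm d)$. With probability $1-(1-2^{-M})^q$, some coordinate $i$ vanishes in all $M$ samples, and then $\bm u_i$ is optimal. Its certified set contains $\bm v_i$ but not $\bm 0$, and $\bm f(\bm v_i,\bm d)=\bm 0$ with probability $1/2$. For any $M$ and $\epsilon<1/2$, selecting this optimizer therefore violates the one-step guarantee with probability tending to one as $q\to\infty$, although $m=3$.
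\end{example}

\section{Conclusion}\label{sec:con}

For linearly parameterized barrier functions with a unique optimizer or a fixed convex tie-breaking rule, the finite-time guarantee of \cite{WWOX26} follows from a linear dependence, a count of subsamples, and the independence of future disturbances. The count uses convexity only through Lemma~\ref{lem:basis}. It may therefore simplify the analysis of other sampled certificates that are determined by few samples.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The proof of Lemma~\ref{lem:basis}}\label{app:basis}
\begin{proof}
Let $\mathbb L$ be the set of $\bm a\in\K$ for which $\bm F(\bm a)$ is lexicographically smaller than $\bm F(\bm a^*)$. This set is convex: each component of $\bm F$ is convex, and being lexicographically smaller than a given vector is preserved by convex combinations and by decreasing coordinates.

Since $\bm a^*$ is feasible for every $I$,
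\begin{equation}\label{eq:empty}
\bm a_I=\bm a^*\quad\Longleftrightarrow\quad\mathbb L\cap\bigcap_{j\in I}\Con_j=\emptyset .
\end{equation}
The right-hand condition holds for $I=[M]$ and passes to supersets. Let $B$ be an inclusion-minimal set satisfying it. It remains to show that $|B|\le m$.

By minimality, for each $i\in B$ there is $\bm b_i\in\mathbb L$ that lies in $\Con_j$ for all $j\in B\setminus\{i\}$. If $|B|>m$, the vectors $\bm b_i-\bm a^*$ are linearly dependent. Sorting a dependence by sign gives a partition $B=B_+\sqcup B_-$ and numbers $\lambda_i\ge0$, not all zero, with
\[
\sum_{i\in B_+}\lambda_i(\bm b_i-\bm a^*)=\sum_{i\in B_-}\lambda_i(\bm b_i-\bm a^*).
\]
After exchanging the sides if necessary and rescaling, $s:=\sum_{i\in B_-}\lambda_i\le\sum_{i\in B_+}\lambda_i=1$. Then
\[
\bm z:=\sum_{i\in B_+}\lambda_i\bm b_i=(1-s)\,\bm a^*+\sum_{i\in B_-}\lambda_i\bm b_i .
\]
The first convex combination lies in $\mathbb L$ and in $\Con_j$ for every $j\in B_-$. The second lies in $\Con_j$ for every $j\in B_+$. Hence $\bm z\in\mathbb L\cap\bigcap_{j\in B}\Con_j$, contradicting the choice of $B$.
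\end{proof}

\subsection{The proof of Lemma~\ref{lem:count}}\label{app:count}
\begin{proof}
For each $I\subseteq[M]$, define the event
\[
\mathbb E_I=\big\{V(\bm a_I)>\epsilon\ \text{ and }\ \bm a_I\in\Con_j\text{ for all }j\in[M]\setminus I\big\}.
\]
Given the samples indexed by $I$, the point $\bm a_I$ is fixed, and it satisfies the remaining $M-|I|$ constraints independently, each with probability $1-V(\bm a_I)$. Hence $\Pd^M[\mathbb E_I]\le(1-\epsilon)^{M-|I|}$.

If $V(\bm a^*)>\epsilon$, then $\mathbb E_I$ occurs for every $I$ with $\bm a_I=\bm a^*$, because $\bm a^*$ satisfies all $M$ constraints. By Lemma~\ref{lem:basis} there are at least $2^{M-m}$ such sets $I$. So, for every $D^M$,
\[
2^{M-m}\,\mathbf 1_{\{V(\bm a^*)>\epsilon\}}\le\sum_{I\subseteq[M]}\mathbf 1_{\mathbb E_I}.
\]
Taking expectations and applying the binomial theorem gives
\[
2^{M-m}\,\Pd^M[V(\bm a^*)>\epsilon]\le\sum_{I\subseteq[M]}(1-\epsilon)^{M-|I|}=(2-\epsilon)^M .\qedhere
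\]
\end{proof}

\subsection{The proof of Theorem~\ref{thm}}\label{app:thm}
\begin{proof}
By Lemma~\ref{lem:count} and \eqref{eq:ours},
\[
\Pd^M[V(\bm a^*)>\epsilon]\le2^me^{-\epsilon M/2}\le\delta .
\]
Fix $D^M$ with $V(\bm a^*)\le\epsilon$. The set $\mathbb G=\{\bm d\in\D\mid\bm a^*\in\Con(\bm d)\}$ then has $\Pd[\mathbb G]\ge1-\epsilon$.

Let $\bm x\in\X_s$ and $\bm d\in\mathbb G$. The point $\bm y=\bm f(\bm x,\bm d)$ lies in $\widehat\X$ and satisfies $h(\bm a^*,\bm y)\ge\gamma h(\bm a^*,\bm x)>0$. Since $h(\bm a^*,\cdot)\le0$ on $\widehat\X\setminus\X$, it follows that $\bm y\in\X_s$.

Consequently, if $\bm d(0),\dots,\bm d(k-1)$ all lie in $\mathbb G$, every trajectory starting in $\X_s$ stays there for $k$ steps. This event has probability $\Pd[\mathbb G]^k\ge(1-\epsilon)^k$.
\end{proof}

\section{Measurability}\label{app:meas}

Measurability is usually assumed in the scenario literature. Here it follows from the hypotheses. The set $\{(\bm a,\bm d)\mid\bm a\in\Con(\bm d)\}$ is closed, by continuity of $h$ and $\bm f$. Thus $\mathbb G$ is closed, and $V$ is Borel by Fubini's theorem. It remains to show that $\bm a_I$ is a Borel function of $D=(\bm d^{(j)})_{j\in I}$.

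Call a map $D\mapsto S(D)$ with nonempty compact values in $\R^m$ \emph{measurable} if $\{D\mid S(D)\cap\mathbb A\ne\emptyset\}$ is Borel for every closed $\mathbb A$. The feasible set of \eqref{eq:program} is measurable, because in that case this set is a projection of a compact set.

Let $S$ be measurable and let $g:\R^m\to\R$ be continuous. For closed $\mathbb A$, put $v_{\mathbb A}(D)=\min_{S(D)\cap\mathbb A}g$, with $\min\emptyset=\infty$. This function is Borel, since $v_{\mathbb A}(D)\le c$ exactly when $S(D)$ meets $\mathbb A\cap\{g\le c\}$. The set of minimizers of $g$ over $S(D)$ meets $\mathbb A$ exactly when $v_{\mathbb A}(D)=v_{\R^m}(D)$, so it is again measurable. Applying this to the components of $\bm F$ in turn leaves the singleton $\{\bm a_I\}$. Hence $\bm a_I$ is Borel, and so are the events $\mathbb E_I$ and $\{V(\bm a^*)>\epsilon\}$.

\end{document}
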